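# HOW NONLINEAR MUST A SIMULTANEOUSLY SHARP ESTIMATE OF A FUNCTION AND ITS DERIVATIVES BE?

Claude

*Autonomous unpublished manuscript*

> A function from a given periodic Sobolev ball of integer smoothness $\alpha$ is observed in Gaussian white noise. One estimate must serve, under integrated squared error, for a set of derivatives with lowest order $k$ and highest order $r$, where $0\le k<r<\alpha$. We prove that neither a data-driven choice among a bounded number of linear estimates nor a polynomial estimate of bounded degree can be simultaneously asymptotically sharp minimax. In the large sample limit, a relative excess risk $\varepsilon$ requires exactly $\kappa\ln\ln(1/\varepsilon)+O(1)$ linear estimates, and the least relative excess at degree $d$ is $(C_*+o(1))d^{-(\alpha+r+1)/(r-k)}$ as $d\to\infty$. Both $\kappa$ and $C_*$ are explicit.

*AMS subject classifications.* Primary 62C20; secondary 62G05, 41A17.

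*Key words and phrases.* Sobolev functions, Pinsker constant, derivatives, polynomial estimates, selection of filters, Bernstein inequality.

## 1. Introduction.

When a curve is reported with its slope and curvature, it is desirable to obtain all three from one estimate without losing accuracy in any of them. Efromovich (1998) proved that the blockwise estimate of Efromovich and Pinsker (1984) does this over a Sobolev ball, with the sharp constant for every derivative. He also proved that no linear estimate does, although each derivative separately has a sharp linear estimate.

How much nonlinearity is needed? The ball is known and there are only finitely many losses. One might therefore expect a cubic correction, or a test that chooses among a few linear filters, to be enough. We show that neither is, and we determine what each kind of estimate can achieve.

The observation is
$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,$$
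with $W$ a standard Brownian motion. The class $W_2^\alpha Q$ consists of the one-periodic functions with $\int_0^1(f^{(\alpha)})^2\le Q$. The integer $\alpha\ge2$ and the number $Q>0$ are given. We use the basis $\varphi_0=1$, $\varphi_{2j-1}=\sqrt2\sin2\pi jt$, $\varphi_{2j}=\sqrt2\cos2\pi jt$. The coefficients of $f$ are $\theta_j$, and the sample coefficients are $\hat\theta_j=\theta_j+n^{-1/2}\xi_j$, with independent standard normal $\xi_j$.

Define $N$ by $2N(2\pi N)^{2\alpha}=nQ$. For integers $0\le m,q<\alpha$ put
$$J_q=\Big[\frac{(\alpha+q+1)(2\alpha+1)}{\alpha-q}\Big]^{1/(2\alpha+1)},\qquad p_{mq}=\frac{(\alpha-q)J_q^{2m+1}}{(2m+1)(\alpha-q+2m+1)},\qquad p_m=p_{mm}.$$
By Pinsker (1980) and Tsybakov (1997), the minimax mean integrated squared error for $f^{(m)}$ is $(1+o(1))\,p_mQ(2\pi N)^{-2(\alpha-m)}$.

Fix a set $K\subset\{0,\dots,\alpha-1\}$ with least element $k$ and greatest element $r>k$. The *excess* of an estimate $\hat f$ is
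$$e_n(\hat f)=\max_{m\in K}\ \sup_{f\in W_2^\alpha Q}\frac{E_f\int_0^1(\hat f^{(m)}-f^{(m)})^2}{p_mQ(2\pi N)^{-2(\alpha-m)}}-1 .$$
Simultaneous sharpness means that $e_n\to0$.

An estimate has *degree at most $d$* if each of its Fourier coefficients is a polynomial of degree at most $d$ in the $\hat\theta_j$, or a mean square limit of such polynomials under $f=0$. Estimates of degree at most one are called linear. An estimate has *$M$ pieces* if it selects one of $M$ linear estimates by an arbitrary, possibly randomized, data-driven rule. All these objects may depend on $n$, $\alpha$, $Q$ and $K$, and none is assumed diagonal.

Let $M(\varepsilon)$ be the least $M$ for which some estimates with $M$ pieces satisfy $\limsup_ne_n\le\varepsilon$. Let $\Delta_n(d)$ be the infimum of $e_n$ over estimates of degree at most $d$. Set
$$\gamma_q=\frac{\alpha+q+1}{2(q-k)}>1\quad(q>k),\qquad \kappa=\sum_{q\in K,\ q>k}\frac1{\ln\gamma_q},$$
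$$C_*=\frac{2(2r+1)(r-k)}{(\alpha-r)(\alpha+2r-k+1)}\Big[J_r^{2(\alpha-k)}(p_k-p_{kr})\Big]^{-\gamma_r}.$$
We shall see that $p_k>p_{kr}$. Our results are
$$M(\varepsilon)=\kappa\ln\ln(1/\varepsilon)+O(1),\qquad\varepsilon\to0,\tag{1.1}$$
$$\lim_{d\to\infty}d^{2\gamma_r}\liminf_{n\to\infty}\Delta_n(d)=\lim_{d\to\infty}d^{2\gamma_r}\limsup_{n\to\infty}\Delta_n(d)=C_*.\tag{1.2}$$
For example, take $\alpha=2$ and estimate $f$ and $f'$. Then $M(\varepsilon)=\log_2\ln(1/\varepsilon)+O(1)$, and the excess at a large degree $d$ is about $1.31\,d^{-4}$. In (1.2) the limit in $n$ is taken first; we do not study degrees that grow with $n$ at a prescribed rate.

The closest earlier result is Theorem 3.1 of Efromovich (1998), which is the qualitative impossibility statement for $M=1$ and $d=1$. The later work known to us concerns procedures of unrestricted complexity. Cavalier and Tsybakov (2002) obtain sharp blockwise estimates in inverse problems, which include differentiation. Cavalier, Golubev, Picard and Tsybakov (2002) select from a finite list of filters by unbiased risk estimation, a device that we also use. Rates for derivatives are studied by Cai (2002) and Liu and Li (2020). Polynomial degree is used as a measure of the complexity of Bayes estimation by Schramm and Wein (2022). We know of no earlier lower bound for simultaneous sharp estimation with $M>1$ or $d>1$.

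Section 2 constructs estimates that attain (1.1) and (1.2). Sections 3 and 4 give the matching lower bounds. We conclude by showing that, with bounded degree or a bounded number of pieces, sharpness for $f^{(r)}$ excludes even the optimal rate for $f^{(k)}$.

## 2. Nearly simultaneously sharp estimates.

**THEOREM 2.1.** (i) *As $\varepsilon\to0$, $M(\varepsilon)\le\kappa\ln\ln(1/\varepsilon)+O(1)$.*

(ii) *As $d\to\infty$, $\limsup_n\Delta_n(d)\le(C_*+o(1))d^{-2\gamma_r}$.*

Both constructions rest on one observation. The sharp filter for $f^{(q)}$ shrinks low frequencies too much for the purposes of estimating $f^{(k)}$. At frequencies near $tN$, this shrinkage must be switched off once they carry a fraction of order $t^{2(q-k)}$ of the Sobolev energy $Q$. Switching it off needlessly raises the relative risk for $f^{(q)}$ by an amount of order $t^{\alpha+q+1}$. The ratio of these two exponents is $\gamma_q$.

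We first rescale the problem. For $j\ge1$ put
$$x_j=\lceil j/2\rceil/N,\qquad u_j=n^{1/2}\theta_j,\qquad z_j=u_j+\xi_j,\qquad\langle v\rangle=(2N)^{-1}\sum_{j\ge1}v_j .$$
Functions of $x$ inside the brackets are evaluated at $x_j$. Let $\mathcal M$ be the set of nonnegative measures on $(0,\infty)$ of mass at most one. It is compact and metrizable in the vague topology, in which integrals of continuous functions vanishing at $0$ and $\infty$ are continuous. The Sobolev constraint says that
$$\mu_f=(2N)^{-1}\sum_jx_j^{2\alpha}u_j^2\,\delta_{x_j}\in\mathcal M .$$

In upper bounds we estimate $\theta_0$ by $\hat\theta_0$, at the negligible cost $n^{-1}$. In lower bounds we take $\theta_0=0$. Apart from this coefficient, the integrated squared error for $f^{(m)}$ equals $Q(2\pi N)^{-2(\alpha-m)}L_m$, where
$$L_m=\langle x^{2m}(\hat u-u)^2\rangle .$$
Thus $\sup_fE_fL_m$ is to be compared with $p_m$.

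A *filter* is a function $\beta$ on $(0,\infty)$. It defines the estimate $\hat u_j=(1-\beta(x_j))z_j$. Put
$$R_m(\beta,\mu)=\int x^{2m}(1-\beta)^2dx+\int x^{2m-2\alpha}\beta^2d\mu .$$
Call $\beta$ *regular* if it is bounded, has finitely many discontinuities, equals one for large $x$, and is $O(x^{\alpha-k})$ at zero. Then $x^{2m-2\alpha}\beta^2$ is bounded for $m\in K$. Consequently, uniformly in $f$,
$$E_fL_m=R_m(\beta,\mu_f)+o(1),\qquad\operatorname{Var}_fL_m=O(N^{-1}).\tag{2.1}$$

If $\psi$ is bounded and has bounded support, then $\mu_f(\psi)=\int\psi\,d\mu_f$ has the unbiased quadratic estimate
$$\hat\mu(\psi)=\langle\psi x^{2\alpha}(z^2-1)\rangle .\tag{2.2}$$
Its variance is $(2N)^{-1}\langle\psi^2x^{4\alpha}(4u^2+2)\rangle=O(N^{-1})$. By Gaussian hypercontractivity, every moment of its error tends to zero uniformly in $f$.

Pinsker's filter and least favorable measure for the $q$th derivative are
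$$\beta_q=\min(1,c_qx^{\alpha-q}),\qquad d\mu_q=x^{2\alpha}s_q\,dx,\qquad\text{where }c_q=J_q^{q-\alpha},\quad s_q=\beta_q^{-1}-1 .$$
Here $J_q>1$, the measure $\mu_q$ has mass one, and $p_{mq}=\int x^{2m}(1-\beta_q)\,dx$. The identity
$$(1-\beta)^2+s\beta^2=\frac s{1+s}+(1+s)\Big(\beta-\frac1{1+s}\Big)^2\tag{2.3}$$
gives
$$R_m(\beta,\mu_q)=p_{mq}+\int x^{2m}\frac{(\beta-\beta_q)^2}{\beta_q}\,dx .\tag{2.4}$$
Also, $x^{2m-2\alpha}\beta_m^2\le c_m^2$, with equality on $(0,J_m]$. Therefore
$$R_m(\beta_m,\mu)\le p_m\quad(\mu\in\mathcal M),\qquad\qquad p_{mq}<p_m\quad(m\ne q).\tag{2.5}$$
The second assertion follows from the first and (2.4).

Whenever an order $q>k$ is fixed, we abbreviate
$$a=\alpha+q+1,\qquad b=2(q-k),\qquad\gamma=a/b,\qquad c=c_q,\qquad A=2/(ac).$$
Note that $b\ge2$ and $a\ge b+2$. We also put
$$\Gamma_q=2c\int_0^1(1-x^{b/2})x^{a-1}dx=\frac{2c(q-k)}{a(a+q-k)},$$
so that
$$C_*=\frac{\Gamma_r}{p_r}\Big(\frac{c_r^2}{p_k-p_{kr}}\Big)^{\gamma_r}.\tag{2.6}$$

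The next lemma confines the difficulty to low frequencies and to measures near the $\mu_q$.

**LEMMA 2.1.** (i) *Let $q\in K$, $q>k$ and $0<B_q<(p_k-p_{kq})/c^2$. For every sufficiently small $\tau>0$ there are a constant $C$ and an open neighborhood $U_q$ of $\mu_q$ with the following property. Suppose that $\mu\in\mathcal M$, $|g|\le1$, $g=1$ on $(\tau,\infty)$, and*
$$\int_{(0,\tau]}x^{-b}g^2d\mu\le B_q .\tag{2.7}$$
*Then $R_m(g\beta_q,\mu)\le C$ for all $m\in K$, and*
$$R_q(g\beta_q,\mu)-p_q\le2c\int_0^\tau(1-g)x^{a-1}dx-c^2\int(1-g^2)\,d\mu .\tag{2.8}$$
*If moreover $\mu\in U_q$, then $R_m(g\beta_q,\mu)\le p_m$ for all $m\in K\setminus\{q\}$.*

(ii) *Every $\mu\in\mathcal M$ other than the $\mu_q$, $q\in K\setminus\{k\}$, has an open neighborhood on which a single regular filter satisfies $R_m\le p_m$ for all $m\in K$.*

PROOF. (i) Take $\tau\le1$. Inequality (2.8) follows from (2.5) and the bound
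$$(1-g\beta_q)^2-(1-\beta_q)^2\le2(1-g)\beta_q .$$
Next, (2.7) gives
$$R_m(g\beta_q,\mu)\le\int x^{2m}(1-\beta_q)^2dx+4\tau+\int_{[\tau,\infty)}x^{2m-2\alpha}\beta_q^2\,d\mu+c^2\tau^{2(m-k)}B_q .$$
The integral over $[\tau,\infty)$ is a bounded upper semicontinuous function of $\mu$. Hence the right side is bounded on $\mathcal M$, and on a neighborhood of $\mu_q$ it is at most
$$p_{mq}+5\tau+c^2\tau^{2(m-k)}B_q .$$
For small $\tau$ this is less than $p_m$. When $m=k$ this follows from the choice of $B_q$, and for the other $m\ne q$ it follows from (2.5).

(ii) At $\mu_k$ use $\beta_k$. For $m>k$ the function $R_m(\beta_k,\cdot)$ is continuous and equals $p_{mk}<p_m$ at $\mu_k$. For $m=k$ use (2.5).

Now let $\mu\ne\mu_m$ for all $m\in K$, and let $x^{2\alpha}s$ be the density of its absolutely continuous part. Put $\beta=1/(1+s)$, except that $\beta=0$ on a Lebesgue null set carrying the singular part. By (2.3),
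$$R_m(\beta,\mu)=\int x^{2m}\frac s{1+s}\,dx\le R_m(\beta_m,\mu)\le p_m .$$
Equality in the first inequality would force $s=s_m$ almost everywhere. Since $\mu_m$ has mass one, this would give $\mu=\mu_m$. So the inequality is strict for every $m\in K$.

Replace $\beta$ by zero on $(0,\delta)$ and by one on $(1/\delta,\infty)$. This adds at most $\delta+\delta^2$ to each risk. Then approximate it in $L_2(dx+d\mu)$ by a continuous function that agrees with it outside $(\delta/2,2/\delta)$. For small $\delta$ and a close approximation, the strict inequalities persist. The resulting filter is regular, and its risks are continuous on $\mathcal M$. $\square$

PROOF OF THEOREM 2.1(i). For each $q\in K\setminus\{k\}$ fix $B_q$ as in Lemma 2.1. Take $\tau$ so small that the lemma applies and $2Ae^a\tau^{a-b}\le B_q$. Consider the filters
$$\beta_q1_{(t_i,\infty)},\qquad t_i=\tau\exp(1-\gamma^i-i),\qquad i=0,\dots,I .$$
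By (2.8), whenever the $i$th filter satisfies (2.7), it has
$$R_q-p_q\le c^2\big(At_i^a-\mu(0,t_i]\big).$$

Given $\mu\in U_q$, let $l$ be the first index with $\mu(0,t_l]\ge At_l^a$, and let $l=I$ if there is none. Since $t_0=\tau$ and $b\gamma=a$,
$$\int_{(t_l,\tau]}x^{-b}d\mu\le A\sum_{i<l}\frac{t_i^a}{t_{i+1}^b}=Ae^a\tau^{a-b}\sum_{i<l}e^{-(a-b)i}\le B_q .$$
Thus the $l$th filter has $R_m\le p_m$ for $m\ne q$, and $R_q\le p_q+c^2At_I^a$. The last bound is at most $(1+\varepsilon)p_q$ for some $I=\ln\ln(1/\varepsilon)/\ln\gamma+O(1)$.

The complement of the union of the $U_q$ is compact. By Lemma 2.1(ii), it is served by a finite list of filters that does not depend on $\varepsilon$. Altogether we have $\kappa\ln\ln(1/\varepsilon)+O(1)$ regular filters, and for every $\mu$ one of them has $\max_mR_m/p_m\le1+\varepsilon$.

It remains to select from the data. Estimate $R_m(\beta,\mu_f)$ by
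$$\hat R_m(\beta)=\int x^{2m}(1-\beta)^2dx+\hat\mu\big(x^{2m-2\alpha}\beta^21_{(0,X]}\big),$$
and choose the filter that minimizes $\max_m\hat R_m/p_m$. For large $X$ the omitted tail is at most $X^{-2}$. Let $X$ tend to infinity slowly enough with $n$. By (2.1) and (2.2), the differences $\hat R_m-R_m$ and $L_m-R_m$ then tend to zero in mean, uniformly in $f$, for every filter of the finite list. The selected estimate therefore has $\limsup_ne_n\le\varepsilon$. $\square$

PROOF OF THEOREM 2.1(ii). A *rule of degree $p$* is a filter $\beta(x;\mu)$ that depends on $\mu$ as a polynomial of degree at most $p$ in finitely many integrals $\mu(\psi)$, with $\psi$ as in (2.2). We construct a rule for each $U_q$, join the rules, and then substitute $\hat\mu$ for $\mu$.

*Step 1: a partition of unity.* For each $q\in K\setminus\{k\}$ fix numbers $0<B<B_q<(p_k-p_{kq})/c^2$. Take $\tau$ so small that Lemma 2.1 applies and
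$$2^{b+3}\tau^{1/2}\le B_q-B,\qquad9A\tau\le1/4 .\tag{2.9}$$
The sets $U_q$, together with finitely many neighborhoods from Lemma 2.1(ii), form an open cover $\{V_l\}$ of $\mathcal M$. It does not depend on $d$.

The topology of $\mathcal M$ is given by a metric $\sum_i2^{-i}|\mu(\psi_i)-\mu'(\psi_i)|$, where the $\psi_i$ are continuous, compactly supported and $[0,1]$-valued. By the Lebesgue number lemma, there are an integer $\nu$ and a number $\eta>0$ such that every set
$$\{\mu:\ \max_{i\le\nu}|\mu(\psi_i)-v_i|\le\eta\},\qquad v\in[0,1]^\nu,$$
lies in a single member $V_{l(v)}$ of the cover.

Put $\ell=\lceil\ln^2d\rceil$. Let $Z_1,\dots,Z_\nu$ be independent, with $\ell Z_i$ binomial with parameters $\ell$ and $\mu(\psi_i)$. Define $\pi_l(\mu)=P\{l(Z)=l\}$. These are polynomials of degree at most $\nu\ell$ in the $\mu(\psi_i)$. They are nonnegative on $\mathcal M$ and their sum is identically one. By Hoeffding's inequality,
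$$\sum_{l:\ \mu\notin V_l}\pi_l(\mu)\le2\nu e^{-2\ell\eta^2}.\tag{2.10}$$
Let $D$ be the largest odd integer not exceeding $d-2\nu\ell$. Then $D/d\to1$.

*Step 2: the rule for $U_q$.* For odd $p$, define a polynomial $G_p$ of degree $(p-1)/2$ by
$$G_p(\sin^2\phi)=\frac{\sin p\phi}{p\sin\phi}=\frac1p\sum_{|i|<p/2}\cos2i\phi .$$
For $0\le y\le1$,
$$-\tfrac12\le G_p(y)\le1,\qquad yG_p(y)^2\le p^{-2},\qquad1-G_p(y)\le p^2y/2 .\tag{2.11}$$
Indeed, for $0\le\phi\le\pi/2$ a negative value requires $\phi>\pi/p$, and then $p\sin\phi\ge2$. The last inequality follows from $|\sin i\phi|\le|i\sin\phi|$.

Since $a\ge b+2$ and $b\ge2$, we can choose $\sigma$ with
$$\frac1a+\frac1b<\sigma<\frac4{2b+1}.$$
Put $t=(D^2B)^{-1/b}$. Choose $T\asymp d^{-\sigma}$ such that $\tau/T$ is a power of two. Then $t<T$ for large $d$. We define $g=g(x;\mu)$ separately on $(0,T]$ and on the dyadic intervals that make up $(T,\tau]$, and put $g=1$ beyond $\tau$.

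On $(0,T]$ let
$$g(x)=g_0(x)G_D(y),\qquad g_0(x)=\min\{1,(x/t)^{b/2}\},\qquad y=\mu(0,T].$$
This interval contributes at most $t^{-b}yG_D(y)^2\le B$ to the integral in (2.7). Writing $G=G_D(y)$, we have
$$1-g\le(1-g_0)+(1-G),\qquad1-g^2\ge1-G^2\ge(1-G)/2 .$$
The contribution of $(0,T]$ to the right side of (2.8) is therefore at most
$$\Gamma_qt^a+c^2(1-G)(AT^a-y/2).$$
The second term can be positive only if $y<2AT^a$. By (2.11) it is then $O(D^2T^{2a})$. This is $o(d^{-2\gamma})$ because $\sigma>1/a+1/b$.

Now consider an interval $(h/2,h]$, where $h\in\{\tau,\tau/2,\dots,2T\}$. Put $y_h=\mu(h/2,h]$, and let $D_h$ be the least odd integer not less than $h^{-(2b+1)/4}$. On this interval set
$$g=F\big(G_{D_h}(y_h)^2\big),\qquad F(v)=P\{\operatorname{Bin}(\ell,v)>\ell/2\}.$$
The polynomial $F$ is the usual amplification by majority; see Buhrman, Newman, Röhrig and de Wolf (2007). It satisfies $0\le F(v)\le\min(1,2v)$ on $[0,1]$. Hence the interval contributes at most
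$$2(h/2)^{-b}D_h^{-2}\le2^{b+1}h^{1/2}$$
to the integral in (2.7). Summing over $h$ and using (2.9), we see that (2.7) holds for every $\mu\in\mathcal M$.

The same interval contributes at most $c^2(1-g)(Ah^a-y_h)$ to the right side of (2.8). This can be positive only if $y_h<Ah^a$. In that case
$$D_h^2y_h\le9Ah^{a-b-1/2}\le1/4 .$$
So $G_{D_h}(y_h)^2\ge3/4$, and Hoeffding's inequality gives $1-g\le e^{-\ell/8}$. The dyadic intervals thus contribute at most $O(e^{-\ell/8})$ in total.

We have proved that, uniformly on $\mathcal M$,
$$R_q(g\beta_q,\mu)\le p_q+(\Gamma_q+o(1))(d^2B)^{-\gamma_q}.\tag{2.12}$$
By Lemma 2.1, the other risks are at most $p_m$ on $U_q$, and all risks are bounded on $\mathcal M$ independently of $d$.

On a dyadic interval the degree of $g$ is at most $\ell D_h=O(\ell d^{\sigma(2b+1)/4})=o(d)$. For large $d$, therefore, $g\beta_q$ is a rule of degree $(D-1)/2$.

*Step 3: the estimate.* Let $\beta^l$ be the rule attached to $V_l$. It is either one of the rules of Step 2 or a fixed filter from Lemma 2.1(ii). Put
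$$\beta(x;\mu)=\sum_l\pi_l(\mu)\beta^l(x;\mu).$$
The risks are convex in the filter, and $\gamma_q$ decreases strictly with $q$. Hence (2.10) and (2.12) give
$$\sup_\mu\max_{m\in K}\frac{R_m(\beta(\cdot\,;\mu),\mu)}{p_m}\le1+\Big(\frac{\Gamma_r}{p_r}+o(1)\Big)(d^2B)^{-\gamma_r},\tag{2.13}$$
where $B$ is now the number chosen for $q=r$.

Take $\hat u_j=(1-\beta(x_j;\hat\mu))z_j$. Its degree is at most $D+2\nu\ell\le d$.

Fix $d$ and let $n\to\infty$. We can write $1-\beta(x;\mu)$ as a finite sum $\sum_iP_i(\mu)w_i(x)$. Here each $P_i$ is a monomial in the integrals used by the rule. Each $w_i$ is bounded and piecewise continuous and has bounded support. For nonconstant $P_i$, also $w_i=O(x^{\alpha-k})$ at zero, so $E_f\langle x^{2m}w_i^2z^2\rangle^2$ is bounded uniformly in $f$ and $n$. Moreover, $P_i(\hat\mu)-P_i(\mu_f)\to0$ in $L_4$, uniformly in $f$.

By the Cauchy–Schwarz and triangle inequalities, replacing $\hat\mu$ by $\mu_f$ changes $(E_fL_m)^{1/2}$ by $o(1)$. Convergence of the finitely many Riemann sums $\langle x^{2m}w_iw_{i'}\rangle$ now gives
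$$E_fL_m=R_m(\beta(\cdot\,;\mu_f),\mu_f)+o(1)$$
uniformly in $f$. Since $B$ in (2.13) can be taken arbitrarily close to $(p_k-p_{kr})/c_r^2$, formula (2.6) completes the proof. $\square$

## 3. Piecewise linear estimates are not simultaneously sharp.

We now show that the list of filters used in Theorem 2.1(i) can be shortened by at most a bounded number of members, even if arbitrary linear estimates are allowed.

**THEOREM 3.1.** *As $\varepsilon\to0$, $M(\varepsilon)\ge\kappa\ln\ln(1/\varepsilon)-O(1)$. In particular, estimates with a bounded number of pieces cannot be simultaneously sharp.*

For one linear estimate, Efromovich (1998) discards the off-diagonal terms by taking expectations under a product prior. When the estimate is selected from the data, we need this reduction to hold in probability.

**LEMMA 3.1.** *Suppose that, along a sequence $n\to\infty$, estimates with $M$ pieces satisfy $\limsup\sup_fE_fL_m\le\rho_m<\infty$ for $m\in K$. Then there are measurable filters $\beta^1,\dots,\beta^M$ with values in $[0,1]$ and the following property. Let $d\mu=x^{2\alpha}s\,dx$ belong to $\mathcal M$, where $s$ has bounded support and finitely many discontinuities in $(0,\infty)$. Then some probability vector $\pi$ satisfies*
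$$\sum_{l=1}^M\pi_lR_m(\beta^l,\mu)\le\rho_m,\qquad m\in K,\tag{3.1}$$
*with the convention $0\cdot\infty=0$.*

PROOF. For a given piece, let $1-\tilde\beta_j$ be the coefficient of $z_j$ in $\hat u_j$, and let $\bar\beta_j$ be the point of $[0,1]$ nearest to $\tilde\beta_j$. Form the step function equal to $\bar\beta_j$ on $((j-1)/2N,\,j/2N]$. Along a subsequence, the step functions of all $M$ pieces converge weakly in $L_2[0,X]$ for every $X$. Call their limits $\beta^1,\dots,\beta^M$.

Assume first that $s$ is bounded and that $\mu$ has mass less than one. Let the $u_j$ be independent $N(0,s(x_j))$ variables. The Sobolev constraint then holds with probability tending to one.

Fix $m$, a piece, and a number $X$ beyond the support of $s$. Keep only the coordinates with $x_j\le X$, and use the inner product $(v,v')=\langle x^{2m}vv'\rangle$. Let $e=\hat u-u$ be the error of this piece, and put $v_j=(1-\bar\beta_j)z_j-u_j$. By independence and the definition of $\bar\beta_j$,
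$$Ee_jv_j-Ev_j^2=(\tilde\beta_j-\bar\beta_j)\big[\bar\beta_js(x_j)-(1-\bar\beta_j)\big]\ge0 .$$

In orthonormal coordinates, write $e=e_0+\mathbf A\zeta$ and $v=\mathbf V\zeta$, with $\zeta$ a standard Gaussian sequence. The $v_j$ are independent with bounded variances, so $\|\mathbf V\|_{\rm op}^2=O(N^{-1})$ and $\operatorname{Var}\|v\|^2=O(N^{-1})$. The gradient of $(e,v)$ in $\zeta$ is $\mathbf A^T\mathbf V\zeta+\mathbf V^Te$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}(e,v)\le4\|\mathbf V\|_{\rm op}^2\,E\|e\|^2=O(N^{-1})\,E\|e\|^2 .$$
If $E\|e\|^2\le N^{1/2}$, it follows that
$$\|e\|^2\ge2(e,v)-\|v\|^2\ge E\|v\|^2-o_P(1).$$

Suppose instead that $E\|e\|^2>N^{1/2}$. A normal variable $Z$ with mean $h$ and variance $w$ satisfies
$$E\exp(-Z^2)=(1+2w)^{-1/2}\exp\{-h^2/(1+2w)\}\le(1+2EZ^2)^{-1/2}.$$
Diagonalizing the covariance of $e$ gives $E\exp(-\|e\|^2)\le(1+2E\|e\|^2)^{-1/2}$. Thus $\|e\|^2\to\infty$ in probability, while $E\|v\|^2$ is bounded.

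In both cases $\|e\|^2\ge E\|v\|^2-o_P(1)$. Up to $o(1)$, the mean $E\|v\|^2$ is the value of
$$\int_0^Xx^{2m}\big[(1-\beta)^2+s\beta^2\big]dx$$
at the step function of the piece. This convex functional is weakly lower semicontinuous, and $X$ is arbitrary. Hence the loss $L_m$ of the $l$th piece exceeds any fixed number less than $R_m(\beta^l,\mu)$ with probability tending to one.

Pass to a further subsequence along which the probability of selecting the $l$th piece tends to a limit $\pi_l$, for each $l$. The expectation of the loss over the event that the Sobolev constraint holds is at most the maximal risk. This proves (3.1).

For general $s$, apply this result to $(1-1/i)\min(s,i)$. Take a limit point of the resulting vectors $\pi$ as $i\to\infty$, and use monotone convergence. $\square$

PROOF OF THEOREM 3.1. Apply Lemma 3.1 with $M=M(\varepsilon)$ and $\rho_m=(1+\varepsilon)p_m$, where $\varepsilon\le1$. Then $\rho_k\le\rho:=2p_k$. Fix $q\in K\setminus\{k\}$ and put
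$$\mathcal D_q(\beta)=R_q(\beta,\mu_q)-p_q=\int x^{2q}\frac{(\beta-\beta_q)^2}{\beta_q}\,dx .$$

Let $\lambda_t$ be the uniform distribution on $[t,2t]$, where $t\le1/2$. Set
$$h=2^{b+3}\rho c^{-2}t^b,\qquad\mu=(1-h)\mu_q+h\lambda_t,$$
and suppose that $\varepsilon\le h\le1/2$. Since $R_q(\beta,\mu)\ge(1-h)(p_q+\mathcal D_q(\beta))$, inequality (3.1) gives
$$\sum_l\pi_l\mathcal D_q(\beta^l)\le4p_qh,\qquad\sum_l\pi_lR_k(\beta^l,\mu)\le\rho .$$
So some $l$ satisfies both $\mathcal D_q(\beta^l)\le8p_qh$ and $R_k(\beta^l,\mu)\le2\rho$.

Write $\beta^l=g\beta_q$. The second inequality gives $hc^2(2t)^{-b}\int g^2d\lambda_t\le2\rho$, that is, $\int g^2d\lambda_t\le1/4$. Hence $\int(1-g)^2d\lambda_t\ge1/4$, and
$$\frac c4\,t^a\le c\int_t^{2t}x^{a-1}(1-g)^2dx\le\mathcal D_q(\beta^l)\le8p_qh .$$
Put $y=8p_qh$, which is a constant multiple of $t^b$. We have shown that, for a constant $C\ge1$ independent of $\varepsilon$,
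$$[y^\gamma/C,\ y]\ \text{ contains some }\mathcal D_q(\beta^l)\quad\text{whenever }y>0\text{ and }C\varepsilon\le y\le1/C.\tag{3.2}$$

Fix a small $y_0\le1/C$ and put $y_{i+1}=y_i^\gamma/(2C)$. The corresponding intervals in (3.2) are disjoint, and $\ln(1/y_i)=O(\gamma^i)$. Therefore at least $\ln\ln(1/\varepsilon)/\ln\gamma_q-O(1)$ of the filters satisfy $\mathcal D_q\le y_0$.

Finally, $\mathcal D_q(\beta)\ge4^{-q}\int_{1/2}^1(\beta-\beta_q)^2dx$, and the $\beta_q$ are distinct in $L_2[1/2,1]$. If $y_0$ is small enough, no filter is counted for two different orders $q$. Adding the counts proves the theorem. $\square$

## 4. Polynomial estimates are not simultaneously sharp.

It remains to show that the constant in Theorem 2.1(ii) cannot be improved.

**THEOREM 4.1.** *As $d\to\infty$, $\liminf_n\Delta_n(d)\ge(C_*+o(1))d^{-2\gamma_r}$. In particular, $\liminf_n\Delta_n(d)>0$ for every $d$.*

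We symmetrize the estimate and restrict its mean to line segments, as in the polynomial method of Nisan and Szegedy (1994). The variance is bounded by the information inequality; see Brown and Low (1991) for its use in minimax problems.

Two classical inequalities are needed [DeVore and Lorentz (1993), Chapter 4]. Markov's inequality says that a polynomial $P$ of degree $p$ satisfies $\max|P'|\le2p^2\max|P|/\delta$ on an interval of length $\delta$. Bernstein's inequality says that a trigonometric polynomial $T$ of degree $p$ satisfies $\max|T'|\le p\max|T|$. Applied to $\sin\phi\,P(\sin^2\phi)$ at $\phi=0$, it gives
$$|P(0)|\le p\max_{0\le y\le1}y^{1/2}|P(y)|\qquad\text{if }\deg P\le(p-1)/2 .\tag{4.1}$$
The polynomials $G_p$ of Section 2 give equality in (4.1).

PROOF OF THEOREM 4.1. The abbreviations $a,b,c$ now refer to $q=r$. Put $S=p_k-p_{kr}$. Fix $S'>S$ and an integer $\nu\ge p_{kr}/(2S)$, and set
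$$H=(d+2\nu)\sqrt{S'},\qquad t=(c/H)^{1/(r-k)}.$$
Take $d$ so large that $t<\min\{1,(S'-S)/2\}$.

Let $\varepsilon=\liminf_n\Delta_n(d)$, and choose estimates of degree at most $d$ with $e_n\to\varepsilon$ along a subsequence. We may assume that $\varepsilon<1$ and $\varepsilon p_k<(S'-S)/2$, since otherwise the required bound is trivial for large $d$. In particular, $\sup_fE_fL_k\le\rho:=2p_k$ for large $n$.

*Step 1: symmetrization.* Set $u_j=0$ when $x_j>J_r$, and keep only the finitely many remaining coordinates, in the loss as well. Replace $\hat u$ by its conditional expectation given the remaining $z_j$. Then average $\epsilon_j\hat u_j((\epsilon_iz_i)_i)$ over all choices of signs $\epsilon_i$. Neither operation increases the degree or the maximal risks.

Now $\hat u_j$ is odd in $z_j$ and even in the other variables. Therefore
$$E_f\hat u_j=u_j\big(1-\Phi_j(w)\big),\qquad w_i=x_i^{2\alpha}u_i^2/(2N),$$
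where $\Phi_j$ is a polynomial of degree at most $(d-1)/2$. The vector $w$ ranges over the simplex $\{w_i\ge0,\ \sum w_i\le1\}$. The information inequality $\operatorname{Var}_f\hat u_j\ge(\partial E_f\hat u_j/\partial u_j)^2$ gives
$$E_fL_m\ge\sum_jx_j^{2m-2\alpha}w_j\Phi_j^2+\frac1{2N}\sum_jx_j^{2m}\Big(1-\Phi_j-2w_j\frac{\partial\Phi_j}{\partial w_j}\Big)^2 .\tag{4.2}$$

Let $\mathbf e_j$ be the $j$th unit vector. For any $w$ in the simplex, (4.2) shows that $P(y)=\Phi_j((1-y)w+y\mathbf e_j)$ satisfies $yP(y)^2\le\rho x_j^{2(\alpha-k)}$ on $[0,1]$. By (4.1),
$$|\Phi_j(w)|\le d\sqrt\rho\,x_j^{\alpha-k}.\tag{4.3}$$
Thus the $\Phi_j$ are bounded on the simplex, uniformly in $j$ and $n$.

*Step 2: a least favorable signal without low frequencies.* Put
$$\omega=\mu_r(0,t],\qquad s=\frac{s_r1_{(t,J_r]}}{1-\omega},\qquad\Lambda_m=\int x^{2m}\frac s{1+s}\,dx .$$
Let $w_i^*=\chi_nx_i^{2\alpha}s(x_i)/(2N)$, where $\chi_n$ is chosen so that $\sum w_i^*=1-N^{-1/2}$. Then $\chi_n\to1$ and $\max_iw_i^*=O(N^{-1})$.

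Consider a point $w=(1-y)w^*+y\mathbf e_j$, where $x_j\le t$ and $0\le y\le1$. From this point, the simplex contains a segment of length $(1-y)N^{-1/2}$ in every positive coordinate direction. If $x_i>t$, then $w_i=(1-y)w_i^*$. Markov's inequality and (4.3) therefore give
$$w_i\,\partial\Phi_i/\partial w_i=O(N^{-1/2}),\qquad x_i>t,$$
uniformly in $i$, $j$ and $y$. For $y=1$ this holds because $w_i=0$.

At this point $u_i^2=(1-y)\chi_ns(x_i)$ for $x_i>t$. By (2.3) and the concavity of $v/(1+v)$, the coordinates with $x_i>t$ contribute at least
$$\frac1{2N}\sum_{x_i>t}x_i^{2m}\frac{u_i^2}{1+u_i^2}-o(1)\ge(1-y)\Lambda_m-o(1)\tag{4.4}$$
to (4.2). This again holds uniformly in $j$ and $y$.

*Step 3: the sharp bound on the shrinkage.* For $x_j\le t$, let $P(y)=\Phi_j((1-y)w^*+y\mathbf e_j)$. We have $\Lambda_k\ge p_{kr}-t$. Thus (4.2) and (4.4), with $m=k$, give for large $n$
$$x_j^{2k-2\alpha}yP(y)^2\le(1+\varepsilon)p_k-(1-y)\Lambda_k+o(1)\le S'+yp_{kr}\le S'(1+2\nu y).$$
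Since $(1+2\nu y)(1-y)^{2\nu}\le1$, inequality (4.1) applied to $(1-y)^\nu P(y)$ yields
$$|\Phi_j(w^*)|\le Hx_j^{\alpha-k},\qquad x_j\le t.\tag{4.5}$$

*Step 4: the risk for the $r$th derivative.* On $(0,t]$ we have $Hx^{\alpha-k}=g_0\beta_r\le1$, where $g_0=(x/t)^{r-k}$. Evaluate (4.2) at $w^*$ with $m=r$, and recall that $w_j^*=0$ for $x_j\le t$. By (4.4) and (4.5), the limit $n\to\infty$ gives
$$(1+\varepsilon)p_r\ge\int_0^tx^{2r}(1-g_0\beta_r)^2dx+\Lambda_r .$$
On $(t,J_r]$,
$$\frac s{1+s}=\frac{s_r}{1+s_r-\omega}\ge1-\beta_r+\omega s_r\beta_r^2 .$$
Moreover, $x^{2r}s_r\beta_r^2\,dx=c^2d\mu_r$ and $s_r\beta_r^2=\beta_r(1-\beta_r)$. Hence
$$\Lambda_r\ge p_r-\int_0^tx^{2r}(1-\beta_r)\,dx+c^2\omega(1-\omega)=p_r-\int_0^tx^{2r}(1-\beta_r)^2dx-c^2\omega^2 .$$
As $\omega=O(t^a)$, we conclude that
$$\varepsilon p_r\ge\int_0^tx^{2r}\big[2(1-g_0)\beta_r-(1-g_0^2)\beta_r^2\big]dx-c^2\omega^2=(\Gamma_r+o(1))\,t^a,\qquad t\to0.\tag{4.6}$$

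Here $t^a=(c^2/S')^{\gamma_r}(d+2\nu)^{-2\gamma_r}$. Let $d\to\infty$, then let $S'\downarrow S$, and use (2.6). This proves the first assertion. The second follows because $\Delta_n(d)$ does not increase with $d$. $\square$

Theorems 2.1, 3.1 and 4.1 establish (1.1) and (1.2). The proofs also show what happens if one insists on sharpness for the higher derivative.

**COROLLARY 4.1.** *Let $0\le k<r<\alpha$. Suppose that estimates of bounded degree, or with a bounded number of pieces, are asymptotically sharp minimax for $f^{(r)}$ over $W_2^\alpha Q$. Then the ratio of their maximal risk for $f^{(k)}$ to the minimax risk tends to infinity.*

PROOF. Otherwise $\sup_fE_fL_k\le\rho$ along a subsequence, for some finite $\rho$. Take $K=\{k,r\}$.

For estimates with $M$ pieces, apply Lemma 3.1 with $\rho_k=\rho$ and $\rho_r=p_r$. The proof of (3.2) then applies with $\varepsilon=0$. It gives infinitely many disjoint intervals, each containing one of $M$ numbers, which is impossible.

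For estimates of degree at most $d$, Steps 1 and 2 above hold with this $\rho$. Inequality (4.3) gives (4.5) for every $H\ge d\sqrt\rho$. Step 4 then gives (4.6) with $\varepsilon=0$ and $t=(c/H)^{1/(r-k)}$, which is false for large $H$. $\square$
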